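# Worst case guarantees in terms of the net optimum for the Generalized Bin Packing Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Generalized Bin Packing Problem asks for a packing of compulsory and non-compulsory items that minimizes bin costs minus item profits. Baldi, Crainic, Perboli, and Tadei proved that First Fit Decreasing and Best Fit Decreasing have no worst case ratio for this objective, and asked whether other algorithms have one. We show that the answer depends on the compulsory items. Let $C$ be the largest bin cost. When no item is compulsory, we compute in polynomial time, for every fixed $0<\varepsilon\le 1/2$ and any set of bins, a solution of value at most $(1-\varepsilon)OPT+O(C\log(1/\varepsilon))$. When there are at least as many bins of the largest capacity as items, we compute in polynomial time a solution of value at most $OPT+O(C\log(2+|OPT|/C+V))$, where $V$ is the compulsory volume divided by that capacity. Both algorithms are deterministic. Finally, we deduce from recent hardness results that, if compulsory items are allowed and P ≠ NP, no polynomial time algorithm has a worst case ratio, even with one bin type.

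*Keywords:* Generalized Bin Packing Problem; Worst case analysis; Approximation schemes; Discrepancy.

## 1. Introduction

A carrier must ship the freight covered by its contracts, and may accept further freight when the revenue pays for the vehicles. The Generalized Bin Packing Problem (GBPP) of Baldi et al. (2012) models this choice. Its objective is a difference of costs and profits, and it can be arbitrarily smaller than either term. An error that is negligible compared with the turnover may therefore consume the whole margin.

Strong guarantees are known for the problems from which the GBPP derives. For the Bin Packing Problem (BPP), de la Vega & Lueker (1981) gave an asymptotic approximation scheme. Karmarkar & Karp (1982) obtained additive error $O(\log^2 OPT)$, and Hoberg & Rothvoss (2017) reduced it to $O(\log OPT)$. OpenAI (2026) proved that every constant additive error is NP-hard to achieve, and Doron-Arad (2026) extended this to errors $o(\log^* OPT)$. Ripatti (2026) constructed integrality gaps of order $\sqrt{\log OPT/\log\log OPT}$. Epstein & Levin (2008) gave an asymptotic scheme for bins with arbitrary costs and capacities, and Chekuri & Khanna (2005) gave a scheme for the Multiple Knapsack Problem. Rothvoss (2012) obtained error $O(\log^2 OPT)$ for bin packing with rejection. None of these objectives mixes positive and negative terms.

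For the GBPP, Baldi et al. (2014, Theorem 1) proved that First Fit Decreasing (FFD) and Best Fit Decreasing (BFD) have neither an absolute nor an asymptotic worst case ratio. They left open the existence of algorithms with such ratios. Baldi & Bruglieri (2017) modified the objective to make it non-negative, and excluded constant factor approximations unless P = NP. They also reduced the case of one bin type in unlimited supply to bin packing with rejection. That reduction adds the total non-compulsory profit to the objective. The errors inherited through it grow with the turnover, so they give no worst case ratio for the original objective.

In this paper, we bound the error in terms of the original, net, optimum. Let $C$ be the largest bin cost.

- If there are at least as many bins of the largest capacity as items, we obtain error $O(C\log(2+|OPT|/C+V))$, where $V$ is the compulsory volume divided by that capacity (Theorem 1).
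- If no item is compulsory, we obtain asymptotic ratios arbitrarily close to 1 for any set of bins (Theorem 2). FFD and BFD fail already on this class.
- If compulsory items are allowed and P ≠ NP, the negative result for FFD and BFD extends to all polynomial time algorithms, even with one bin type (Theorem 3).

The first two results are the main contribution. The third is a short deduction from the hardness of the BPP.

Several of our tools have known origins. We solve a configuration relaxation as Karmarkar & Karp (1982) do. Intermediate containers appear in Hoberg & Rothvoss (2017), and Doron-Arad (2026) breaks configurations into steps of constant size. Eisenbrand et al. (2013) connected bin packing with the discrepancy of permutations. Our Lemma 1 is a local form of the bound of Bohus (1990), proved by the method of Beck & Fiala (1981). Theorem 2 uses the rounding of Shmoys & Tardos (1993) and treats the largest bins separately, as is done for multiple knapsacks (Jansen, 2009). The new step is to round within windows whose length does not depend on the number of items. We create the necessary slack by rejecting a few loads in each window, and use dual prices to charge these rejections to the net optimum.

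Section 2 fixes the notation, Section 3 contains the results and their proofs, and Section 4 lists the questions that remain.

## 2. Problem setting

An instance has a set $I$ of $n$ items, partitioned into the compulsory items $I^C$ and the non-compulsory items $I^{NC}$, and an explicitly listed set $J$ of bins. Item $i$ has volume $w_i>0$ and profit $p_i\ge0$. Bin $j$ has capacity $W_j>0$ and cost $C_j\ge0$. All data are rational. We put $W=\max_j W_j$ and $C=\max_j C_j$, and assume $w_i\le W$ for all $i$. For a set or multiset $S$, expressions such as $w(S)$ denote sums counted with multiplicity.

A solution selects some bins and loads into them all compulsory items and some non-compulsory ones, respecting the capacities. Its *value* is the cost of the selected bins minus the profit of the loaded non-compulsory items. Its *gain* is the negative of its value. The minimum value is $OPT$. If $I^C=\emptyset$, then $OPT\le0$.

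An instance is *ample* if at least $n$ bins have capacity $W$. This includes the case of unlimited supply, but the other bins may be scarce. We treat instances that are ample or have no compulsory items. Without either assumption, deciding feasibility is NP-complete already for two equal bins, by reduction from Partition.

All algorithms are deterministic and logarithms are binary. Except in (1) below, the constants hidden by $O(\cdot)$ are absolute. We use the elementary fact that Next Fit packs items of total volume $\omega$ into at most $2\omega/W+1$ bins of capacity $W$.

## 3. Worst case results

Let $A(\imath)$ be the value returned by algorithm $A$ on instance $\imath$. An asymptotic worst case ratio $R>0$ and an absolute worst case ratio $\rho>0$ require, respectively, that every instance satisfy

$$A(\imath)\le R\cdot OPT(\imath)+O(1), \tag{1}$$

$$A(\imath)\le \rho\cdot OPT(\imath). \tag{2}$$

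The additive term in (1) may depend on the bin types, but not on the items. When the optimum is negative, the relevant ratios are at most 1, and larger ratios are better.

We begin with three lemmas. The first rounds a vector along many sequences at once, with an error that depends only on the length of each sequence. A *cell* is a multiset of coordinate indices, and a *strip* is a finite sequence of cells.

**Lemma 1**

*Let $\xi\in[0,1]^m$ and an affine function $F$ be given, both rational. Consider a family of strips in which every index occurs at most $d$ times in total. In polynomial time one can find $X\in\{0,1\}^m$ with $F(X)\ge F(\xi)$ and the following property. For every strip with at most $L$ cells, the sum of $X_a-\xi_a$ over any initial sequence of its cells has absolute value at most $2d\log(L+1)$.*

**Proof**

In each strip, place a mark before the first cell and after every cell. Initially every mark is *active* and leads a group consisting of itself. A *stretch* is the part of a strip between two consecutive active marks. Start with $X=\xi$. While a stretch or a fractional coordinate remains, do the following.

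(a) If some stretch contains at most $d$ occurrences of fractional coordinates, deactivate the end mark that leads the smaller group, breaking ties arbitrarily. Link it to the other end mark, which now leads the union of the two groups.

(b) Otherwise, every stretch contains more than $d$ such occurrences, so there are fewer stretches than fractional coordinates. Choose a nonzero vector that is supported on these coordinates and sums to zero on every stretch. Orient it so that $F$ does not decrease, and move $X$ along it until another coordinate becomes integral.

There are polynomially many steps. The direction in (b) can be taken integral and of polynomial encoding length, so each step adds only polynomially many bits to the common denominator of $X$.

For a mark $r$, let $E(r)$ be the sum of $X_a-\xi_a$ over the cells before it. All active marks of a strip have the same value of $E$ throughout. When $r$ is linked to $r'$, at most $d$ occurrences between them can still change, each by at most 1. Hence $|E(r)-E(r')|\le d$ at the end.

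Each merge at least doubles the group of the deactivated mark. Every mark is therefore joined to the last active mark of its strip by at most $\log(L+1)$ links. The first mark has $E=0$, and the bound follows. □

In the next two lemmas no item is compulsory, and $n$ may be any upper bound on the number of items. An item is *tiny* if $w_i\le W/n$, and $I_0$ is the set of tiny items. A *configuration* of bin $j$ is a nonempty multiset $S$ of non-tiny items with $w(S)\le W_j$. It has fewer than $n$ elements. Writing $S(i)$ for the multiplicity of $i$, consider the relaxation

$$\begin{aligned}
\text{maximize}\quad & g(x)=p(I_0)+\sum_{j,S}x_{jS}\,(p(S)-C_j)\\
\text{subject to}\quad & z_i:=\sum_{j,S}S(i)\,x_{jS}\le1 && (i\notin I_0),\\
& b_j:=\sum_S x_{jS}\le 1 && (j\in J),\\
& x\ge0 .
\end{aligned}\tag{3}$$

Its optimum $LP$ satisfies $-OPT\le LP\le p(I)$.

A *price system* consists of numbers $0\le y_i\le p_i$ and $v_j\ge0$, with $y_i=0$ on $I_0$, such that

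$$y(S)\le C_j+v_j\quad\text{for every configuration $S$ of every bin $j$.} \tag{4}$$

We call $u_i=p_i-y_i$ the *surplus* of item $i$, and put $Z=u(I)+v(J)$. Weak duality gives $Z\ge LP$. Let $p_{\max}$ be the largest profit. We may assume $p_{\max}>0$, since otherwise the empty solution is optimal. Loading a single item shows that $p_{\max}\le -OPT+C\le Z+C$.

**Lemma 2**

*Suppose that no item is compulsory. Let $0<\varepsilon<1$ be rational and let $\delta=\varepsilon p_{\max}/(n+1)$. In time polynomial in the input length, $n$, and $1/\varepsilon$, one can find a feasible solution $x$ of (3) and a price system such that $g(x)\ge Z-\varepsilon p_{\max}$ and every $y_i$ is a multiple of $\delta$.*

**Proof**

The dual of (3) minimizes $Z$ subject to (4), $v\ge0$, and $y_i\le p_i$ for $i\notin I_0$. For a target $T$, add the constraint $Z\le T$ and run the ellipsoid method (Grötschel et al., 1988) with the following oracle.

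First check all constraints other than (4). If they hold, let $\bar y_i$ be $\max(y_i,0)$ rounded down to a multiple of $\delta$. Configurations have at most $n(n+1)/\varepsilon+1$ possible $\bar y$-values, so the knapsack dynamic program tests (4) for $(\bar y,v)$ exactly. If some $S$ violates it, delete from $S$ the items with $\bar y_i=0$. The resulting constraint is also violated by $(y,v)$, and the oracle returns it. If there is no violation, stop and *accept* $T$. In this case $(\bar y,v)$ is a price system with $Z\le T+n\delta$.

If $T$ is not accepted, the method ends with polynomially many constraints that have no common solution. By duality, (3) restricted to the corresponding configurations has a solution with $g(x)>T$, which we can compute.

Try $T=-\delta,0,\delta,\dots$ until a target is accepted. The first target is not accepted, whereas every $T\ge p(I)$ is. The last two runs give a solution and a price system with $Z-g(x)\le(n+1)\delta$. □

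The third lemma is the core of both algorithms. Its procedure is summarized in Table 1, whose terms are defined in the proof.

Table 1. The rounding procedure

| Step | Operation |
|---|---|
| 1 | Compute a fractional solution and a price system. |
| 2 | Decompose each configuration into nested boxes with at most three slots each. |
| 3 | Scale down the masses, and select items, boxes, and bins by Lemma 1. |
| 4 | From the smallest level of sizes to the largest, reject the loads of least surplus in each complete window and fill the slots. |
| 5 | Pack the leftover items, and exchange them for loads of least surplus in the largest bins. |

**Lemma 3**

*There is an absolute constant $K$ with the following property. Suppose that no item is compulsory and that at least $h\ge1$ bins have capacity $W$. Let $q\ge1$ be an integer and $\varepsilon=2^{-q}$. In time polynomial in the input length, $n$, and $1/\varepsilon$, one can find a solution of gain at least*

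$$(1-10\varepsilon)\,LP-Kq\,(C+LP/h). \tag{5}$$

**Proof**

*Step 1: prices.* Scale the volumes so that $W=1$, apply Lemma 2, and put $P=C+Z/h$. For $0\le s\le1$, let $\varphi(s)$ be the maximum of $y(S)$ over all multisets $S$ of non-tiny items with $w(S)\le s$, including the empty one. The dynamic program of Lemma 2 computes $\varphi$.

The function $\varphi$ is non-negative and non-decreasing. Since repetitions are allowed, it is superadditive: $\varphi(s)+\varphi(s')\le\varphi(s+s')$ whenever $s+s'\le1$. Some bin of capacity 1 has $v_j\le Z/h$, so $\varphi(1)\le P$. Thus

$$y_i\le\varphi(w_i),\qquad \varphi(W_j)\le C_j+v_j,\qquad \varphi(2^{-\ell})\le2^{-\ell}P\quad(\ell=0,1,\dots). \tag{6}$$

*Step 2: boxes.* Let $\lambda=\lceil\log n\rceil$. The *level* $\ell(i)\in\{1,\dots,\lambda\}$ of a non-tiny item is defined by $2^{-\ell(i)}<w_i\le2^{1-\ell(i)}$. For each $x_{jS}>0$, create a *box* of level 0, size $W_j$, and content $S$.

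Recursively, consider a box of level $\ell$, whose content has volume at most $2^{-\ell}$. Split the content into single items, and repeatedly merge two parts whose total volume is at most $2^{-\ell-1}$. When this is no longer possible, at most three parts remain, because four parts would have total volume greater than $2^{-\ell}$.

For each part, give the box a *slot* of level $\ell+1$, whose size is the volume of the part. A part of volume greater than $2^{-\ell-1}$ is a single item of level $\ell+1$. Every other part becomes the content of a new box of level $\ell+1$, whose size is the volume of that part. No box of level $\lambda$ arises, and the construction has polynomial size.

Give each bin $j$ level $-1$ and one slot of level 0 and size $W_j$. Assign *mass* $b_j$ to bin $j$, mass $z_i$ to each non-tiny item $i$, and mass $x_{jS}$ to every box derived from $(j,S)$. A slot has the mass of its owner. We ignore everything of mass zero, so all masses lie in $(0,1]$.

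Boxes and non-tiny items are called *objects*, and the size of an item is its volume. By construction, for every level $\ell\ge0$ and every size, the objects and the slots of that level and size have equal total mass.

*Step 3: selection.* For $0\le\ell\le\lambda$, define

$$\eta_\ell=2^{-(q+\ell+1)},\qquad \Delta_\ell=50(q+\ell+1),\qquad L_\ell=2\Delta_\ell/\eta_\ell .$$

For $-1\le\ell\le\lambda$, put $\theta_\ell=1-\sum_{k=\ell+1}^{\lambda}\eta_k$. Then $\theta_\ell\ge1-\varepsilon\ge1/2$, and

$$\sum_\ell\eta_\ell\le\varepsilon,\qquad \sum_\ell2^{1-\ell}\Delta_\ell=O(q),\qquad 8\log(L_\ell+1)+2\le\Delta_\ell . \tag{7}$$

For the last inequality, write $\beta=q+\ell+1\ge2$. Then $\log(L_\ell+1)\le7+2\beta$ and $58+16\beta\le50\beta$.

Fix a level $\ell\ge0$, and let $N$ be the total mass of its objects. List these objects by non-increasing size. The *position* of an object is the total mass of the list up to and including it. Define the positions of the slots of level $\ell$ in the same way, in a separate list. In either list, the mass at positions up to $t\le N$ lies in $(t-1,t]$.

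By the equality of masses, there is one non-increasing function $s_\ell$ on $(0,N]$ such that any object or slot at position $t$ has size $s_\ell(t)$. Specifically, $s_\ell$ takes each size on an interval whose length is the total mass of the slots of that size. Put $s_\ell(0)=\min(1,2^{1-\ell})$, which bounds all sizes of this level.

The $k$-th *window* is $((k-1)L_\ell,kL_\ell]\cap(0,N]$. It is *complete* if $kL_\ell\le N$. Its price is

$$\pi_{\ell k}=\varphi\big(s_\ell((k-1)L_\ell)\big).$$

Introduce a coordinate for each object and each bin. Its value in $\xi$ is its mass multiplied by $\theta_\ell$, where $\ell$ is its level. A slot is represented by the coordinate of its owner. Each window yields a strip of objects and a strip of slots, both cut into cells at the integer positions. Every coordinate occurs at most four times: at most once as an object and at most three times as the owner of a slot.

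For a complete window, let $e_{\ell k}(X)$ be the sum of $X$ over its objects minus the sum of $X$ over its slots. Apply Lemma 1 with $d=4$ and

$$F(X)=p(I_0)+\sum_{i\notin I_0}p_iX_i-\sum_jC_jX_j-\sum_{\ell}\ \sum_{k\text{ complete}}\pi_{\ell k}\,e_{\ell k}(X).$$

From now on $X$ is the resulting vector. An object, bin, or slot is *selected* if its coordinate equals 1.

Let $t$ lie in a window of level $\ell$ with left endpoint $a$. Then

$$\begin{aligned}
\big|\#\{\text{selected objects in }(a,t]\}-\theta_\ell(t-a)\big|&\le\Delta_\ell,\\
\big|\#\{\text{selected slots in }(a,t]\}-\theta_{\ell-1}(t-a)\big|&\le\Delta_\ell .
\end{aligned}\tag{8}$$

Indeed, at the end of a cell, Lemma 1 contributes an error of at most $8\log(L_\ell+1)$, and replacing mass by length contributes at most 1. The counts are monotone in $t$, so passing to an arbitrary $t$ adds at most 1 more. Now use (7).

*Step 4: loading.* Process the levels in the order $\lambda,\lambda-1,\dots,0$. When level $\ell$ is reached, each of its selected objects has a *load*, a set of actual items. The load of an item is the item itself. The load of a box consists of whatever was placed in its slots, and may differ from the content used in Step 2. We maintain that the loads of one level are disjoint and that each has volume at most the size of its object.

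In a complete window, (8) and $(\theta_\ell-\theta_{\ell-1})L_\ell=2\Delta_\ell$ give

$$0\le e_{\ell k}(X)\le4\Delta_\ell .$$

Reject the $e_{\ell k}(X)$ selected objects of this window whose loads have the least total surplus, together with those loads. All other selected objects of the level are *kept*.

Every complete window now has equally many kept objects and selected slots. By (8), up to any position the kept objects outnumber the selected slots by at most $\eta_\ell L_\ell+2\Delta_\ell=4\Delta_\ell$.

Set aside the loads of the first $4\Delta_\ell$ kept objects, or all of them if there are fewer. For $r\ge1$, place the load of the $(r+4\Delta_\ell)$-th kept object into the $r$-th selected slot. By the preceding bound, this slot exists and its position is no larger than that of the object. Hence the load fits. The slots of a box have total size at most the size of the box, so the invariant is maintained. After level 0, the selected bins are feasibly loaded.

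*Step 5: leftover items.* By (7), the tiny items and the loads set aside have total volume at most $1+\sum_\ell4\Delta_\ell2^{1-\ell}=O(q)$. Next Fit divides them into $r_0=O(q)$ new loads of volume at most 1.

Take these together with the current loads, possibly empty, of $h$ bins of capacity 1. Among the $h+r_0$ loads, discard the $r_0$ of least surplus. Put the surviving new loads into the bins whose loads were discarded.

The discarded loads have total $y$-value at most $r_0\varphi(1)\le r_0P$ and total surplus at most $r_0Z/h\le r_0P$. Newly selected bins cost at most $r_0C\le r_0P$. Compared with collecting the profit of all leftover items for free, this step loses at most $3r_0P=O(q)P$.

*The gain.* By (8), a complete window of level $\ell$ has at least $L_\ell/2-\Delta_\ell\ge L_\ell/4$ selected objects. At most $4\Delta_\ell=2\eta_\ell L_\ell$ of them are rejected, so the rejected loads carry at most a fraction $8\eta_\ell$ of the surplus in the window. The loads of one level are disjoint. Hence the total surplus rejected in Step 4 is at most $\sum_\ell8\eta_\ell\,u(I)\le8\varepsilon Z$.

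A load rejected in window $k$ of level $\ell$ has $y$-value at most $\pi_{\ell k}$, by the definition of $\varphi$. Every selected item is rejected, set aside, or loaded into a bin. Since $p=y+u$, the final gain is at least

$$F(X)-8\varepsilon Z-O(q)P\ \ge\ F(\xi)-8\varepsilon Z-O(q)P. \tag{9}$$

It remains to estimate $F(\xi)$. For each level let $\Phi_\ell=\int_0^N\varphi(s_\ell(t))\,dt$. This is the sum, over the slots of the level, of mass times $\varphi(\text{size})$.

The sum of $e_{\ell k}(\xi)$ over the first $r$ complete windows is at most

$$\theta_\ell rL_\ell-\theta_{\ell-1}(rL_\ell-1)\le r\eta_\ell L_\ell+1 .$$

The window prices are non-negative and non-increasing, so summation by parts gives the first inequality in

$$\sum_{k\text{ complete}}\pi_{\ell k}e_{\ell k}(\xi)\ \le\ \pi_{\ell1}+\eta_\ell L_\ell\sum_{k\text{ complete}}\pi_{\ell k}\ \le\ \eta_\ell\Phi_\ell+(2\Delta_\ell+1)2^{1-\ell}P. \tag{10}$$

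For the second inequality, note that $\pi_{\ell1}\le2^{1-\ell}P$ by (6). For $k\ge2$, the term $L_\ell\pi_{\ell k}$ is at most the integral of $\varphi(s_\ell(t))$ over window $k-1$.

For $\ell\ge1$, the parts defining the slots of level $\ell$ derived from $(j,S)$ partition the items of $S$ of level at least $\ell$. By superadditivity and (6), the $\varphi$-values of these slots and the $y$-values of the remaining items of $S$ sum to at most $C_j+v_j$. Multiplying by $x_{jS}$ and adding, we get

$$\Phi_\ell\le\sum_j(C_j+v_j)b_j-\sum_{i:\ \ell(i)<\ell}y_iz_i .$$

For $\ell=0$ the same inequality follows directly from (6). Therefore

$$\sum_\ell\eta_\ell\Phi_\ell\le(1-\theta_{-1})\sum_j(C_j+v_j)b_j-\sum_{i\notin I_0}(1-\theta_{\ell(i)})y_iz_i. \tag{11}$$

Substitute (10) and (11) into the definition of $F$, and use (7):

$$\begin{aligned}
F(\xi)&\ge p(I_0)+\sum_{i\notin I_0}\big(p_i-(1-\theta_{\ell(i)})u_i\big)z_i-\sum_j\big(C_j+(1-\theta_{-1})v_j\big)b_j-O(q)P\\
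&\ge g(x)-\varepsilon Z-O(q)P .
\end{aligned}$$

Thus the scaling costs only a fraction of $Z$, however large the total profit is.

Lemma 2 gives $g(x)\ge Z-\varepsilon(Z+C)$. By (9), the gain is at least

$$(1-10\varepsilon-Kq/h)\,Z-KqC$$

for an absolute constant $K$. If the coefficient of $Z$ is non-negative, (5) follows from $Z\ge LP$. Otherwise the empty solution satisfies (5). We return the better of the two. □

We first apply Lemma 3 to ample instances, where compulsory items are allowed.

**Theorem 1**

*There is a polynomial time algorithm $A$ such that every ample instance $\imath$ of the GBPP with $C>0$ satisfies*

$$A(\imath)\le OPT(\imath)+O\!\left(C\log\Big(2+\frac{|OPT(\imath)|}{C}+\frac{w(I^C)}{W}\Big)\right). \tag{12}$$

**Proof**

Let $W=1$. Form an auxiliary instance with the same bins and volumes, no compulsory items, and profits

$$p'_i=2Cw_i\quad(i\in I^C),\qquad p'_i=\min(p_i,2Cw_i)\quad(i\in I^{NC}).$$

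Let $G'$ be its maximum gain and $LP'$ the optimum of its relaxation. Then $G'\le LP'\le2Cn$. Put

$$H=\{i: p'_i=2Cw_i\},\qquad B=p'(I^C)-\sum_{i\in I^{NC}}(p_i-p'_i).$$

For every solution of the original instance, its value plus its auxiliary gain is at least $B$, with equality if it loads all of $H$. In particular, $OPT\ge B-G'$.

Conversely, take an auxiliary solution of gain $\gamma$ and release its empty bins. Pack the missing items of $H$, of total volume $\omega$, by Next Fit into unused bins of capacity 1. Enough such bins exist, since the instance is ample and at most $n$ bins can be nonempty. The added auxiliary profit is $2C\omega$, and the added cost is at most $(2\omega+1)C$. We obtain a solution of the original instance of value at most $B-\gamma+C$. Taking $\gamma=G'$ shows that

$$G'\le B-OPT+C\le 2Cw(I^C)+|OPT|+C. \tag{13}$$

The algorithm applies Lemma 3 to the auxiliary instance, with $h=n$ and each $q=4,\dots,\lceil\log(16+2n)\rceil$. It completes the best result as just described. Since $2^q=O(n)$, the running time is polynomial.

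One of the values tried is $q=\lceil\log(16+G'/C)\rceil$. For this value $10\varepsilon<1$ and $\varepsilon G'\le C$, so (5) gives

$$\gamma\ge(1-10\varepsilon)G'-3KqC\ge G'-O(qC).$$

The returned value is at most $B-G'+O(qC)\le OPT+O(qC)$, and (12) follows from (13). □

The excluded case $C=0$ is trivial, since every item can have its own bin.

If $I^C=\emptyset$, the error in (12) is $O(C\log(2+|OPT|/C))$, whatever the numbers of items and bins. On ample instances without compulsory items, this single algorithm therefore satisfies (1) for every $0<R<1$. By contrast, the instances $\imath(0,n)$ in the proof of Baldi et al. (2014, Theorem 1) have no compulsory items and optimum at most $-nC/50$, while FFD and BFD return 0.

Next, we remove the assumption on the supply of bins. A relative error is now unavoidable unless P = NP, because the case $C=0$ contains the Knapsack Problem.

**Theorem 2**

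*For every fixed $0<\varepsilon\le1/2$ there is a polynomial time algorithm $A_\varepsilon$ such that every instance $\imath$ of the GBPP without compulsory items satisfies*

$$A_\varepsilon(\imath)\le(1-\varepsilon)\,OPT(\imath)+O(C\log(1/\varepsilon)).$$

**Proof**

Let $G=-OPT$. After rescaling $\varepsilon$ by a constant, it suffices to obtain gain $G-O(\varepsilon G+qC)$, where $\varepsilon=2^{-q}$ and $(10+K)\varepsilon\le1/2$. Put $h=q/\varepsilon$ and $k=(h+1)/\varepsilon$.

*Enumeration.* Fix an optimal solution. Each of its bins contributes a non-negative gain. List these bins by non-increasing capacity.

If there are at least $k$ of them, divide the first $k$ into $1/\varepsilon$ consecutive blocks of $h+1$ bins. Some block contributes at most $\varepsilon G$. Empty that block, and let $W'$ be its smallest capacity. We classify the bins as follows.

- The bins preceding the block are *leading*.
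- One bin of the block is the *reserve*.
- The other $h$ bins of the block, with their capacities reduced to $W'$, are *ordinary*. So are all non-leading bins of $J$ outside the block that have capacity at most $W'$.

If the optimal solution has fewer than $k$ bins, call all of them leading, and omit everything below that concerns the reserve or the ordinary bins. In both cases, a solution of gain at least $(1-\varepsilon)G$ uses only leading and ordinary bins.

In each leading bin, *fix* its $k$ most profitable items, or all its items if it has fewer. A leading bin with $k$ fixed items *admits* a non-fixed item if that item is no more profitable than any of these $k$. Other leading bins admit no items.

There are $(n+|J|+1)^{O(k^2)}$ possible choices of the leading bins, the block, and the fixed items. We run the following procedure for every feasible choice and return the best result. We analyze the correct choice.

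*Relaxation.* Let $I_0$ consist of the non-fixed items of volume at most $W'/n$, with $I_0=\emptyset$ if there are no ordinary bins. Write (3) for the ordinary bins and the non-fixed items, and extend it as follows. For each leading bin $j$ and each item $i\notin I_0$ that it admits, add a variable $\zeta_{ij}\ge0$ with profit $p_i$. Require $z_i+\sum_j\zeta_{ij}\le1$, and bound $\sum_iw_i\zeta_{ij}$ by the residual capacity of $j$. Add to the objective the profit of the fixed items minus the cost of the leading bins. The optimum is at least $(1-\varepsilon)G$.

The dual acquires variables $\alpha_j\ge0$ and explicit constraints $y_i\le\alpha_jw_i$. These remain valid when $y$ is replaced by $\bar y$. The proof of Lemma 2, applied without the added constant, therefore finds a solution within $\varepsilon p_{\max}\le\varepsilon(G+C)$ of the optimum.

*Dividing the items.* Regard each leading bin $j$ as a destination receiving the amounts $\zeta_{ij}$. Regard the ordinary bins together as one destination receiving the amounts $z_i$. At each destination, list the positive amounts by non-increasing item volume. Cut the list into consecutive groups of total amount 1, splitting amounts where necessary. Only the last group may have a smaller total.

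The amounts form a fractional matching between items and groups. By the integrality of the bipartite matching polytope, we can find an integral matching in its support with at least the same profit. An item matched to a group is no larger than any item of the preceding group.

For a leading bin, the items matched to groups other than the first consequently have total volume at most $\sum_iw_i\zeta_{ij}$. Load them, and reject the item matched to the first group, if any. Its profit is at most $1/k$ of the fixed profit in that bin. The total fixed profit is at most $G+kC$, so these rejections lose at most $\varepsilon G+C$.

At the ordinary destination, put the item matched to the first group, if any, into the reserve, at cost at most $C$. Let $I'$ consist of $I_0$ and the items matched to the later groups. Let $LP'$ be the optimum of (3) for $I'$ and the ordinary bins, with the same parameter $n$. We claim that

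$$LP'\ge p(I')-\sum_{j\text{ ordinary}}C_jb_j. \tag{14}$$

To see this, assign every occurrence of an item in a configuration to a random group, with probability proportional to the amount of that item in the group. Replace the occurrence by the item matched to the next group, or delete it if there is none. Volumes do not increase. Taking expectations and omitting empty configurations gives a feasible solution of (3). It covers each item of $I'\setminus I_0$ exactly once and increases no $b_j$, which proves (14). The algorithm need not construct this solution.

*Packing the ordinary bins.* Apply Lemma 3 to $I'$ and the ordinary bins. At least $h=q/\varepsilon$ of these bins have the largest capacity $W'$, so the gain obtained satisfies

$$\gamma\ge(1-(10+K)\varepsilon)\,LP'-KqC .$$

Since $\gamma\le G$, we have $LP'\le2G+2KqC$. Hence $\gamma\ge LP'-O(\varepsilon G+qC)$. Together with (14) and the earlier losses, this gives total gain at least $G-O(\varepsilon G+qC)$. □

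Finally, we determine which features of these guarantees are necessary. We use two results on the BPP, where $m$ denotes the optimal number of bins.

- For every fixed integer $c\ge0$, it is NP-hard to distinguish $m\le M$ from $m>M+c$, where $M$ is part of the input (OpenAI, 2026).
- There is a constant $\alpha>0$ such that, on instances with $3M$ items, it is NP-hard to distinguish $m=M$ from $m>M+\alpha\log^*M$ (Doron-Arad, 2026, Theorem 1.1).

**Theorem 3**

*Assume P ≠ NP. Let $A$ be any polynomial time algorithm for the ample instances of the GBPP that have one bin type, with $W=C=1$.*

*(a) The values of $A$ are unbounded above on the instances with $OPT=0$, compulsory items being allowed. Hence no bound of the form $A(\imath)\le f(OPT(\imath))$ holds. In particular, $A$ has neither an asymptotic nor an absolute worst case ratio.*

*(b) Suppose that $A(\imath)\le OPT(\imath)+\psi(|OPT(\imath)|)$ whenever no item is compulsory, where $\psi$ is non-decreasing. Then the BPP can be solved in polynomial time with at most $m+\psi(2m)+1$ bins. Consequently, $\psi(t)$ is not $o(\log^*t)$.*

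*(c) Some instance without compulsory items has $OPT(\imath)<0\le A(\imath)$.*

**Proof**

For (a) and (b), take a BPP instance with $n$ items, unit bins, and optimum $m$.

(a) Make all its items compulsory and provide $n+1$ bins. For each $r=1,\dots,n$, form an instance by adding one non-compulsory item of volume 1 and profit $r+1$. Its optimum is $m-r$. A solution that uses $m'$ bins for the compulsory items has value at least $m'-r$.

Suppose that $A$ returns at most $c$ whenever the optimum is 0. Then the run with $r=m$ has $m'\le m+c$. The best of the $n$ runs thus packs the BPP instance within an additive constant, contradicting the first result above.

(b) Make all items non-compulsory, with $p_i=2w_i$, and provide $n$ bins. Then

$$2w(I)-m\le|OPT|\le2w(I)\le2m .$$

Suppose that $A$ uses $m'$ bins and rejects volume $\omega$. Its gain is $2w(I)-2\omega-m'$, so $m'+2\omega\le m+\psi(2m)$. Next Fit packs the rejected items into at most $2\omega+1$ further bins, which proves the first assertion. If $\psi(t)=o(\log^*t)$, this decides the second problem above for all large $M$. The remaining instances have a bounded number of items and can be solved exactly.

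(c) Given a Subset Sum instance with positive integers $a_i\le t$ and integer target $t$, take $w_i=a_i/t$ and $p_i=a_i/(t-1/2)$. A bin has positive gain exactly when its integers sum to $t$. If $A$ returned a negative value whenever $OPT<0$, it would decide Subset Sum. □

By (a), the dependence on the compulsory items cannot be removed from (12). By (c), the additive term cannot be removed from Theorem 2. By (b), replacing the logarithm in (12) with a function of smaller order would improve the bound of Hoberg & Rothvoss (2017) for the BPP.

## 4. Conclusion

Assuming P ≠ NP, the failure of FFD and BFD on the full GBPP is shared by every polynomial time algorithm. Without compulsory items, asymptotic ratios arbitrarily close to 1 are attainable for any set of bins. If, in addition, there are enough bins of the largest capacity, the error is logarithmic in the net optimum, both being measured in units of the largest bin cost. Under the same supply assumption, compulsory items add only a term logarithmic in their volume.

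We have not determined the exact order of the best error for ample instances without compulsory items. It lies between $\log^*$ and $\log$, as it does for the BPP. We also leave open whether the exponent of the running time in Theorem 2 can be made independent of $\varepsilon$. Our algorithms are offline, and do not address the semi-online settings of Baldi et al. (2014).

## References

Baldi, M. M., & Bruglieri, M. (2017). On the generalized bin packing problem. *International Transactions in Operational Research*, 24, 425–438.

Baldi, M. M., Crainic, T. G., Perboli, G., & Tadei, R. (2012). The generalized bin packing problem. *Transportation Research Part E*, 48, 1205–1220.

Baldi, M. M., Crainic, T. G., Perboli, G., & Tadei, R. (2014). Asymptotic results for the Generalized Bin Packing Problem. *Procedia - Social and Behavioral Sciences*, 111, 663–671.

Beck, J., & Fiala, T. (1981). "Integer-making" theorems. *Discrete Applied Mathematics*, 3, 1–8.

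Bohus, G. (1990). On the discrepancy of 3 permutations. *Random Structures & Algorithms*, 1, 215–220.

Chekuri, C., & Khanna, S. (2005). A polynomial time approximation scheme for the multiple knapsack problem. *SIAM Journal on Computing*, 35, 713–728.

de la Vega, W. F., & Lueker, G. S. (1981). Bin packing can be solved within 1 + ε in linear time. *Combinatorica*, 1, 349–355.

Doron-Arad, I. (2026). *Additive Ω(log\* OPT) gap for bin packing with three items per bin*. arXiv:2611.09447.

Eisenbrand, F., Pálvölgyi, D., & Rothvoss, T. (2013). Bin packing via discrepancy of permutations. *ACM Transactions on Algorithms*, 9, Article 24.

Epstein, L., & Levin, A. (2008). An APTAS for generalized cost variable-sized bin packing. *SIAM Journal on Computing*, 38, 411–428.

Grötschel, M., Lovász, L., & Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Hoberg, R., & Rothvoss, T. (2017). A logarithmic additive integrality gap for bin packing. In *Proceedings of SODA 2017* (pp. 2616–2625).

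Jansen, K. (2009). Parameterized approximation scheme for the multiple knapsack problem. *SIAM Journal on Computing*, 39, 1392–1412.

Karmarkar, N., & Karp, R. M. (1982). An efficient approximation scheme for the one-dimensional bin-packing problem. In *Proceedings of FOCS 1982* (pp. 312–320).

OpenAI (2026). *Additive hardness and unbounded configuration gaps in bin packing*. Preprint, github.com/openai/math.

Ripatti, A. (2026). *Slot trees and the additive configuration gap in bin packing*. arXiv:2612.24601.

Rothvoss, T. (2012). The entropy rounding method in approximation algorithms. In *Proceedings of SODA 2012*. arXiv:1104.4597.

Shmoys, D. B., & Tardos, É. (1993). An approximation algorithm for the generalized assignment problem. *Mathematical Programming*, 62, 461–474.
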